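# Sharp uncertainty principles for lowband graph signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how few nonzero values a lowband signal can take on a connected unweighted graph, when it is non-null and vanishes at some node. With the cutoff frequency written as $\lambda=2-2\cos\theta$, Mazarguil, Oudre and Vayatis proved the lower bound $\pi/(2\theta)-1/2$. For every $\lambda<1$, we determine exactly which support sizes occur on graphs with a given number of nodes. For maximum degree at most $\Delta\ge3$ and $\lambda\le1/6$, we prove the lower bound $\kappa_\Delta/\theta-2$, where $\kappa_\Delta=\pi-\arctan\sqrt{\Delta-2}+\sqrt{\Delta-2}/(\Delta-1)$. This multiplies the known leading constant by about $1.82$ for $\Delta=3$ and $1.61$ for $\Delta=5$. The constant $\kappa_\Delta$ is optimal for every $\Delta$, and we find the best additive term as $\lambda\to0$. Stronger uniqueness criteria for sparse-lowband decompositions follow.**

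***Index Terms*—graph signal processing, uncertainty principle, lowband graph signals, Faber–Krahn inequality**

## I. Introduction

An uncertainty principle forbids a signal from being concentrated in two representations at once. For discrete signals, concentration can be measured by support size, and the resulting inequalities certify the uniqueness of sparse decompositions [1], [2]. On graphs, such principles have been developed for spreads [3], for energy concentration [4] and for supports [5].

Mazarguil, Oudre and Vayatis [6] obtained a principle that depends on the cutoff frequency alone. Let $\mathbf x$ be a non-null signal on a connected graph, with at least one zero and with no Laplacian frequency above $\lambda<2$. They proved that

$$\|\mathbf x\|_0\ \ge\ C(\lambda):=\frac{\pi}{2\theta}-\frac12,\qquad \lambda=2-2\cos\theta. \tag{1}$$

The existence of a zero is left implicit in [6], but it is needed because constant signals are lowband for every $\lambda$. To our knowledge, (1) is the best bound of this kind so far.

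Two other lines of work are close to this question. The first concerns discrete Faber–Krahn inequalities, which minimize Dirichlet eigenvalues over classes of graphs; see [7]–[9] and, recently, [10], [11]. Inequality (1) belongs to this family, and brooms already appear as minimizers in [9], for a different problem. The second derives sampling inequalities from Poincaré inequalities [12], most recently in the low-energy principle of Lenz and Stollmann [13]. Dirichlet eigenvalue bounds and low-energy principles use the lowband assumption through the Rayleigh quotient of the signal. As Section II-B shows, that information cannot improve (1), even on paths. Higher powers of the Laplacian are used in [14], but to estimate the cutoff frequency of one given sampling set on one given graph.

This article gives two optimal improvements of (1). Theorem 1 finds all possible support sizes for each number of nodes and each $\lambda<1$. Theorem 2 shows that any bound on the degrees increases the leading constant $\pi/2$, and gives the sharp constant. Both rest on a second-order inequality, the graph analogue of the buckling quotient that Payne [15] compared with membrane eigenvalues. We then apply them to the decomposition problem of [6].

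## II. Sharp uncertainty principles for lowband graph signals

### A. Notation and Background

Throughout, $\mathcal G=(V,E)$ is a connected, simple, unweighted graph with $N$ nodes and combinatorial Laplacian $\mathbf L$. The smoothness of a signal is

$$S(\mathbf x)=\mathbf x^T\mathbf L\mathbf x=\sum_{uv\in E}(x_u-x_v)^2.$$

The space $\mathrm{PW}_{\mathcal G}(\lambda)$ is spanned by the eigenvectors of $\mathbf L$ with eigenvalue at most $\lambda$. Signals are real. The support bounds extend to complex signals, since a generic real combination of the real and imaginary parts has the same support.

We assume $0<\lambda<1$, that is, $0<\theta<\pi/3$. For $1\le\lambda<2$, the bound in (1) is at most $1$.

Expanding $\mathbf x\in\mathrm{PW}_{\mathcal G}(\lambda)$ in eigenvectors gives

$$\|\mathbf L\mathbf x\|_2^2\ \le\ \lambda\,S(\mathbf x). \tag{2}$$

Our lower bounds use only (2). They therefore also hold for signals that satisfy (2) without being exactly lowband.

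### B. Two motivating examples

The proof of (1) uses the weaker inequality $S(\mathbf x)\le\lambda\|\mathbf x\|_2^2$. Take $p=\lceil C(\lambda)\rceil$ and any path with more than $p$ nodes. The signal equal to $\cos\frac{(i-1/2)\pi}{2p+1}$ at the nodes $i\le p$, and to zero elsewhere, satisfies that inequality. So no argument based on it alone can improve (1), whatever the number of nodes or the degree bound.

Next, consider a *broom*: a path $v_1,\dots,v_M$ with $z$ leaves attached to $v_M$. It has a low-frequency eigenvector that is constant on the leaves. Subtracting this constant produces a lowband signal with $z$ zeros. The leaves lower the frequency without enlarging the support. Theorem 1 says that this construction is optimal. Under a degree bound, the leaves must be carried by a tree whose inner nodes do count in the support, and Theorem 2 measures that cost.

### C. Uncertainty principles

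For an integer $z\ge1$, define

$$\alpha_z=\arctan\frac{z\sin\theta}{1-\lambda+z\lambda/2},\qquad C_z(\lambda)=\frac{\pi-\alpha_z}{\theta}. \tag{3}$$

Since $\tan\alpha_z=\sin\theta/((1-\lambda)/z+\lambda/2)$, the angle $\alpha_z$ increases strictly from $\alpha_1=\theta$ to the limit $(\pi-\theta)/2$. Hence

$$2C(\lambda)=C_1(\lambda)>C_2(\lambda)>\cdots,\qquad \lim_{z\to\infty}C_z(\lambda)=C(\lambda)+1. \tag{4}$$

***Theorem 1 (Exact principle for a given number of nodes):*** Let $0<\lambda<1$ and let $M,z\ge1$ be integers. There exist a connected graph $\mathcal G$ with $M+z$ nodes and a signal $\mathbf x\in\mathrm{PW}_{\mathcal G}(\lambda)$ with $\|\mathbf x\|_0=M$ if and only if

$$M\ \ge\ C_z(\lambda). \tag{5}$$

When (5) holds, the broom is such a graph.

If $z\ge2$ and $M=C_z(\lambda)$, every such graph is the broom, possibly with extra edges between its $z$ leaves. The signal then vanishes on these $z$ nodes, and $x_{v_i}$ is proportional to

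$$\cos\big((i-\tfrac12)\theta\big)-\frac{\cos\big((M-\frac12)\theta\big)}{1-\lambda}.$$

*Outline of the proof:* Inequality (2) allows us to subtract a constant from $\mathbf x$ on a suitable set of nodes. Only the zeros adjacent to one nodal domain of $\mathbf x$ then contribute, and each of them also brings an edge. Sorting the values, as in [6], reduces the problem to a weighted path whose spectrum is explicit. The complete proof is in Appendix A.

For $z=1$, inequality (5) is equivalent to Fiedler's bound $2-2\cos(\pi/N)$ on the algebraic connectivity [16]. Letting $z$ vary and using (4) gives the optimal bound in terms of $\lambda$ alone.

***Corollary 1:*** Let $0<\lambda<1$. Over all connected graphs, the smallest support size of a non-null signal in $\mathrm{PW}_{\mathcal G}(\lambda)$ having a zero is exactly $\lfloor C(\lambda)\rfloor+2$.

Thus (1) is never attained, but its leading constant cannot be improved without some assumption on the graph. A degree bound is enough. For $\Delta\ge3$, set

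$$\kappa_\Delta=\pi-\arctan\sqrt{\Delta-2}+\frac{\sqrt{\Delta-2}}{\Delta-1}\ \in\ \Big(\frac\pi2,\pi\Big).$$

Let $m_{\deg}(\Delta,\lambda)$ be the smallest support size of a non-null signal in $\mathrm{PW}_{\mathcal G}(\lambda)$ having a zero, over all connected graphs of maximum degree at most $\Delta$.

***Theorem 2 (Sharp principle for bounded degree):*** Let $\Delta\ge3$. For $0<\lambda\le1/6$,

$$m_{\deg}(\Delta,\lambda)\ \ge\ \frac{\kappa_\Delta}{\theta}-2. \tag{6}$$

Moreover,

$$\liminf_{\lambda\to0}\Big(m_{\deg}(\Delta,\lambda)-\frac{\kappa_\Delta}{\theta}\Big)=-\frac{\Delta+2}{2(\Delta-1)}, \tag{7}$$

and this value is approached along a sequence of trees. In particular, $\kappa_\Delta$ cannot be replaced by a larger constant in (6).

*Outline of the proof:* If a nodal domain touches $b$ zeros, then about $b/(\Delta-2)$ of its nodes lie in a well-connected region close to these zeros. This region behaves like a single heavy node. A heavier node lowers the frequency but uses more of the support, and $\kappa_\Delta$ is the optimal trade-off. The complete proof is in Appendix B.

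## III. Optimality criteria for sparse-lowband decomposition

### A. The decomposition problem

Following [6], a $\lambda$-SLD of $\mathbf x$ is a decomposition $\mathbf x=\mathbf t+\mathbf s$ with $\mathbf s\in\mathrm{PW}_{\mathcal G}(\lambda)$. It is optimal if $\|\mathbf t\|_0$ is minimal. The component $\mathbf t$ models corrupted measurements. The criterion of [6] certifies a unique optimum when $2\|\mathbf t\|_0<C(\lambda)$, provided also that $2\|\mathbf t\|_0<N$.

### B. Uniqueness

Let $m_{\rm ord}(N,\lambda)$ be the least $M\in\{1,\dots,N-1\}$ with $M\ge C_{N-M}(\lambda)$, or $N$ if there is none. By Theorem 1, this is the smallest support size of a non-null signal in $\mathrm{PW}_{\mathcal G}(\lambda)$ over all connected graphs with $N$ nodes.

***Theorem 3 (Uniqueness criteria):*** Let $0<\lambda<1$. A $\lambda$-SLD $(\mathbf t,\mathbf s)$ is the unique optimal one under either of the following conditions:

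1. $2\|\mathbf t\|_0<m_{\rm ord}(N,\lambda)$;
2. the maximum degree is at most $\Delta$, where $\Delta\ge3$, $\lambda\le1/6$, and $2\|\mathbf t\|_0<\min(N,\kappa_\Delta/\theta-2)$.

The first threshold is best possible. If $e$ is an integer with $2e\ge m_{\rm ord}(N,\lambda)$, some connected graph with $N$ nodes has a $\lambda$-SLD with $\|\mathbf t\|_0\le e$ that is not the unique optimum.

*Proof:* Suppose that $(\mathbf t',\mathbf s')$ is another decomposition of the same signal with $\|\mathbf t'\|_0\le\|\mathbf t\|_0$. Then $\mathbf t-\mathbf t'=\mathbf s'-\mathbf s$ is a non-null lowband signal with at most $2\|\mathbf t\|_0<N$ nonzero values. This contradicts Theorem 1 or Theorem 2.

Conversely, take a lowband signal $\mathbf s$ with support size $m_{\rm ord}(N,\lambda)$. Split its support to write $\mathbf s=\mathbf t-\mathbf t'$ with $\|\mathbf t'\|_0\le\|\mathbf t\|_0\le e$. Then $(\mathbf t,\mathbf 0)$ and $(\mathbf t',\mathbf s)$ are distinct decompositions of $\mathbf t$. ∎

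## IV. Numerical comparison

The denoising experiment of [6] uses a cutoff with $C(\lambda)/2\approx11.05$, that is, $\theta\approx0.0695$. The table evaluates the bounds at this cutoff, for connected graphs with at least 40 nodes. The entries come from the formulas, not from a new experiment.

| Bound | Leading constant | Support size at least | Corrupted nodes certified |
|---|---|---|---|
| (1), from [6] | 1.571 | 23 | 11 |
| Corollary 1 | 1.571 | 24 | 11 |
| Theorem 2, $\Delta=8$ | 2.308 | 32 | 15 |
| Theorem 2, $\Delta=5$ | 2.527 | 35 | 17 |
| Theorem 2, $\Delta=4$ | 2.658 | 37 | 18 |
| Theorem 2, $\Delta=3$ | 2.856 | 40 | 19 |

At the same cutoff, Theorem 1 shows that the smallest support sizes of signals with exactly $1$, $10$ and $100$ zeros are $45$, $37$ and $26$.

## V. Conclusion

For $\lambda<1$, we have found the exact minimal support of lowband signals on connected graphs of each order. For bounded degree, we have found the sharp leading constant and the sharp additive term.

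Two questions remain. First, we prove sharpness in Theorem 2 only along a sequence of cutoffs, and we do not determine $m_{\deg}(\Delta,\lambda)$ for every $\lambda$. Second, the extremal trees have $N=O(1/\theta)$ nodes. Inequality (6) holds for every $N$, but we do not know whether its constant can be increased when $N\theta\to\infty$.

## Appendix A
## Proof of Theorem 1

**Sorting the values.** The first lemma is the sorting inequality of [6], with the number of edges across each cut retained.

***Lemma 1:*** Let $v_1,\dots,v_p$ be distinct nodes, with $p<N$. Let $\mathbf y$ vanish elsewhere and have values $y_1\ge\dots\ge y_p\ge0$ at these nodes, and put $y_{p+1}=0$. Let $e_i\ge1$ be the number of edges leaving $\{v_1,\dots,v_i\}$. Then

$$S(\mathbf y)\ \ge\ \sum_{i=1}^pe_i(y_i-y_{i+1})^2.$$

If all the gaps $y_i-y_{i+1}$ are positive, equality holds only if no edge leaves two of these sets.

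*Proof:* The difference of $\mathbf y$ along an edge is the sum of the gaps $y_i-y_{i+1}$ over the sets that the edge leaves. The square of this sum is at least the sum of the squares, strictly so if two terms are positive. ∎

The form $\sum_{i\le p}(y_i-y_{i+1})^2$, with $y_{p+1}=0$, has the positive eigenvector $\cos\frac{(i-1/2)\pi}{2p+1}$. Its smallest eigenvalue is therefore $2-2\cos\frac{\pi}{2p+1}$, and

$$2-2\cos\frac{\pi}{2p+1}\le\lambda\iff p\ge C(\lambda). \tag{8}$$

**Reduction to one nodal domain.** A nodal domain of $\mathbf x$ is a connected component of the subgraph induced by $\{x>0\}$ or by $\{x<0\}$.

***Lemma 2:*** Let $\mathbf x$ satisfy (2), with $1\le M=\|\mathbf x\|_0<N$ and $M<2C(\lambda)$. After replacing $\mathbf x$ by $-\mathbf x$ if necessary, there is a positive nodal domain $T$, of size $p\ge C(\lambda)$, with the following property.

Put $\mathbf y=\mathbf x\mathbf 1_T$ and $q=M-p$, so that $q<C(\lambda)$. Let $b$ be the number of zeros of $\mathbf x$ adjacent to $T$. Let $w_1\ge\dots\ge w_q$ be the moduli of the nonzero values of $\mathbf x$ outside $T$, and put $w_{q+1}=0$. Then, for every $c\ge0$,

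$$S(\mathbf y)+\sum_{j=1}^q(w_j-w_{j+1})^2\le\lambda\Big[\sum_{v\in T}(y_v-c)^2+bc^2+\sum_{j=1}^q(w_j+c)^2\Big]. \tag{9}$$

*Proof:* The signal is not constant, so $S(\mathbf x)>0$. For any $\mathbf h$ with $\langle\mathbf h,\mathbf L\mathbf x\rangle\le0$, the Cauchy–Schwarz inequality and (2) give

$$S(\mathbf x)\le\langle\mathbf x-\mathbf h,\mathbf L\mathbf x\rangle\le\|\mathbf x-\mathbf h\|_2\sqrt{\lambda S(\mathbf x)}.$$

Therefore

$$S(\mathbf x)\le\lambda\|\mathbf x-\mathbf h\|_2^2. \tag{10}$$

An edge between two different nodal domains joins values of opposite signs. Hence $S(\mathbf x)\ge\sum_TS(\mathbf x\mathbf 1_T)$, summed over the nodal domains. By (10) with $\mathbf h=0$, some domain satisfies $S(\mathbf x\mathbf 1_T)\le\lambda\|\mathbf x\mathbf 1_T\|_2^2$. We may assume that it is positive. Lemma 1 and (8) give $p\ge C(\lambda)$.

The same observation on signs gives

$$S(\mathbf x)\ge S(\mathbf y)+S(\mathbf x-\mathbf y)\ge S(\mathbf y)+S(|\mathbf x-\mathbf y|).$$

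By Lemma 1, $S(\mathbf x)$ is thus at least the left side of (9).

Let $R$ consist of $T$, the $b$ zeros adjacent to $T$, and all nodes where $\mathbf x$ is negative. Every neighbor of $T$ lies in $R$. So an edge $uv$ with $u\in R$ and $v\notin R$ has $x_u\le0\le x_v$. Summing $x_u-x_v$ over these edges gives $\langle\mathbf 1_R,\mathbf L\mathbf x\rangle\le0$. We may therefore apply (10) with $\mathbf h=c\mathbf 1_R$. Finally, $\|\mathbf x-c\mathbf 1_R\|_2^2$ is at most the bracket in (9), because a positive value outside $T$ contributes $w_j^2\le(w_j+c)^2$. ∎

**A weighted path.** For $K>0$ and $\rho\ge0$, put

$$\omega_\rho=\lambda\big(\tfrac12-\rho\big)+\mathrm i\sin\theta,\qquad\beta(K,\rho)=\arg(1+K\omega_\rho)\in(0,\pi).$$

This angle plays the role of a Prüfer phase. Note that $\omega_0=1-e^{-\mathrm i\theta}$, $\omega_1=e^{\mathrm i\theta}-1$ and $\beta(z,1/z)=\alpha_z$. We write $\beta_\tau$ for the same angle when $(\theta,\lambda)$ is replaced by $(\tau,2-2\cos\tau)$. Thus

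$$\cot\beta_\tau(K,\rho)=\frac1{K\sin\tau}+(1-2\rho)\tan\frac\tau2. \tag{11}$$

For $r\ge1$ and $\rho>0$, let $\mathcal P(r,K,\rho)$ be the eigenvalue problem for the form

$$\sum_{i<r}(a_i-a_{i+1})^2+\frac{(a_r-a_{r+1})^2}{\rho}$$

relative to the squared norm $\sum_{i\le r}a_i^2+Ka_{r+1}^2$.

***Lemma 3:*** For $0<\tau<\pi$, the number $\nu=2-2\cos\tau$ is an eigenvalue of $\mathcal P(r,K,\rho)$ if and only if $\sin(r\tau+\beta_\tau(K,\rho))=0$. Up to a factor, the eigenvector has $a_i=\cos((i-\frac12)\tau)$ for $i\le r$, and $a_r=(1-\nu\rho K)a_{r+1}$.

*Proof:* The equations at $1,\dots,r-1$ force the cosine form. Put

$$\Sigma=\sum_{i\le r}a_i=\frac{\sin r\tau}{2\sin(\tau/2)}.$$

Summing the first $r$ equations, and then all of them, shows that the two remaining equations are equivalent to

$$a_r-a_{r+1}=\nu\rho\,\Sigma,\qquad \Sigma+Ka_{r+1}=0.$$

They give the stated relation between $a_r$ and $a_{r+1}$. They are compatible exactly when

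$$Ka_r+(1-\nu\rho K)\Sigma=0. \tag{12}$$

After multiplication by $2\sin(\tau/2)$, this reads

$$K\sin\tau\cos r\tau+\big(1+K\nu(\tfrac12-\rho)\big)\sin r\tau=0,$$

which is the stated condition. ∎

The equivalence between (12) and the sine condition also holds for $\rho=0$.

***Lemma 4:*** Let $r\ge1$ and $0\le q<C(\lambda)$ be integers, and let $\rho>0$ and $K\ge\max(1,2\rho-1)$. Let $y_1,\dots,y_r>0$, let $w_1,\dots,w_q$ be real, and put $w_{q+1}=0$. Suppose that, for every $c\ge0$,

$$\begin{aligned}&\sum_{i<r}(y_i-y_{i+1})^2+\frac{y_r^2}{\rho}+\sum_{j=1}^q(w_j-w_{j+1})^2\\&\qquad\le\lambda\Big[\sum_{i=1}^r(y_i-c)^2+Kc^2+\sum_{j=1}^q(w_j+c)^2\Big].\end{aligned} \tag{13}$$

Then

$$(r+q)\theta+\beta(K,\rho)\ge\pi. \tag{14}$$

Suppose further that $\rho<1$ and that (14) is an equality. Then $q=0$, and there is $c>0$ for which (13) is an equality and $(y_1-c,\dots,y_r-c,-c)$ is an eigenvector of $\mathcal P(r,K,\rho)$ with eigenvalue $\lambda$.

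*Proof: Step 1: eliminating the $w_j$.* Put $a_j=w_j+c$, so that $a_{q+1}=c$, and consider

$$\Phi=\lambda\sum_{j\le q}a_j^2-\sum_{j\le q}(a_j-a_{j+1})^2$$

as a function of $a_1,\dots,a_q$. Since $q<C(\lambda)$, it is strictly concave by (8). Its maximum is at the critical point

$$a_j=c\,\frac{\cos((j-\frac12)\theta)}{\cos((q+\frac12)\theta)}.$$

There, summation by parts gives $\Phi=\lambda c\sum_{j\le q}a_j=\lambda kc^2$, where

$$k=\frac{\sin q\theta}{\sin(q+1)\theta-\sin q\theta}.$$

The denominator equals $2\sin(\theta/2)\cos((q+\frac12)\theta)$, which is positive. Hence (13) remains true if all terms involving the $w_j$ are deleted and $K$ is replaced by $K+k$. We also note that

$$1+k\omega_0=\frac{e^{\mathrm iq\theta}\sin\theta}{\sin(q+1)\theta-\sin q\theta},\qquad\text{so}\quad\arg(1+k\omega_0)=q\theta. \tag{15}$$

*Step 2: the eigenvalue bound.* Choose $c=\sum_iy_i/(r+K+k)>0$. In $\mathcal P(r,K+k,\rho)$, the nonzero vector $(y_1-c,\dots,y_r-c,-c)$ is orthogonal to the constants and has Rayleigh quotient at most $\lambda$. The smallest positive eigenvalue is therefore $2-2\cos\tau$ for some $\tau\in(0,\theta]$. Lemma 3 gives $r\tau+\beta_\tau(K+k,\rho)\ge\pi$.

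On $(0,\pi/3)$, formula (11) gives

$$\partial_\tau\cot\beta_\tau\le\frac1{2\cos^2(\tau/2)}\le\frac23,$$

so $\partial_\tau\beta_\tau\ge-2/3$. Thus $r\tau+\beta_\tau$ is strictly increasing in $\tau$, and

$$r\theta+\beta(K+k,\rho)\ge\pi. \tag{16}$$

If $q=0$, then $k=0$ and this is (14).

*Step 3: comparing the angles when $q\ge1$.* Write

$$1+(K+k)\omega_\rho=(1+K\omega_\rho)(1+k\zeta),\qquad\zeta=\frac{\omega_\rho}{1+K\omega_\rho}.$$

Both factors and their product lie in the upper half-plane, so

$$\beta(K+k,\rho)=\beta(K,\rho)+\arg(1+k\zeta).$$

Put $X=K|\omega_\rho|^2/\lambda=K(1-\lambda\rho(1-\rho))$. A direct computation gives

$$\sin\theta\,\cot\arg(1+k\zeta)=\frac{1+\lambda K(X+1-2\rho)}{k}+\frac\lambda2+\lambda(X-\rho).$$

If $\rho\le1$, then $X\ge1-\lambda\rho(1-\rho)\ge\rho\ge2\rho-1$, and $X>\rho$ when $\rho<1$. If $\rho>1$, then $X\ge K\ge2\rho-1\ge\rho$. In both cases the right side above is at least

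$$\frac1k+\frac\lambda2=\sin\theta\,\cot\arg(1+k\omega_0).$$

By (15), $\arg(1+k\zeta)\le q\theta$, strictly when $\rho<1$. Together with (16), this proves (14).

Finally, if $\rho<1$ and (14) is an equality, Step 3 forces $q=0$, and strict monotonicity in Step 2 forces $\tau=\theta$. The test vector of Step 2 then minimizes the Rayleigh quotient, which gives the last assertion. ∎

**Proof of Theorem 1.**

*Necessity.* If $M\ge2C(\lambda)$, then (5) follows from (4), and it is strict when $z\ge2$. Otherwise, apply Lemma 2, sort the values of $\mathbf y$ on $T$, and put $b'=\max(b,1)\le z$. At least $b'$ edges leave $T$, so Lemma 1 gives

$$S(\mathbf y)\ge\sum_{i<p}(y_i-y_{i+1})^2+b'y_p^2. \tag{17}$$

By (9), inequality (13) holds with $r=p$, $K=b'$ and $\rho=1/b'$. Lemma 4 yields $M\theta+\alpha_{b'}\ge\pi$, and so

$$M\ge C_{b'}(\lambda)\ge C_z(\lambda). \tag{18}$$

*Equality.* Let $z\ge2$ and $M=C_z(\lambda)$. Then (18) and (4) force $b=z$, and (14) is an equality with $\rho=1/z<1$. By Lemma 4, $q=0$ and $(y_1-c,\dots,y_M-c,-c)$ is an eigenvector for $\lambda$. Lemma 3 gives the stated formula for $\mathbf x$.

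Since $M\theta<\pi$, the values $y_i$ are distinct, so all the gaps are positive. Equality in (13), combined with (9), forces equality in (17). By Lemma 1, $e_i=1$ for $i<M$, $e_M=z$, and no edge leaves two of the sets $\{v_1,\dots,v_i\}$. The edges meeting the support are therefore exactly those of the broom.

*Sufficiency.* The continuous function $\tau\mapsto M\tau+\beta_\tau(z,1/z)$ tends to $0$ as $\tau\to0$. By (5), it is at least $\pi$ at $\tau=\theta$. It thus equals $\pi$ at some $\tau\in(0,\theta]$.

Let $(a_i)$ be the eigenvector of $\mathcal P(M,z,1/z)$ given by Lemma 3. Placing $a_i$ at $v_i$ and $a_{M+1}$ on each leaf gives an eigenvector of the broom, with eigenvalue $\nu=2-2\cos\tau\le\lambda$. Since $0<M\tau<\pi$, we have $a_1>\dots>a_M$ and $a_M-a_{M+1}=\nu\Sigma/z>0$. Subtracting the constant $a_{M+1}$ leaves a signal in $\mathrm{PW}_{\mathcal G}(\lambda)$ with exactly $M$ nonzero values. ∎

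## Appendix B
## Proof of Theorem 2

Put $d=\Delta-2$, $D=\Delta-1$ and

$$g(\mu)=\pi-\arctan\mu+\frac\mu D\qquad(\mu\ge0).$$

Since $g'(\mu)=1/D-1/(1+\mu^2)$, the function $g$ decreases up to $\mu=\sqrt d$ and then increases to infinity. Its minimum is $g(\sqrt d)=\kappa_\Delta<g(0)=\pi$.

**Smoothness near the boundary.** The next lemma uses the weighted edge inequality that classically bounds the spectrum of a regular tree from below.

***Lemma 5:*** Let $\mathcal G$ have maximum degree at most $\Delta$. Let $T\ne V$ be a connected set of $p$ nodes, and let $B$ edges leave $T$. Let $\mathbf y$ vanish outside $T$ and have values $y_1\ge\dots\ge y_p>0$ on $T$. For an integer $0\le n<p$, put $r=p-n$ and $\sigma=B-dn$. Then, for $0<\eta<1$,

$$S(\mathbf y)\ge\sum_{i<r}(y_i-y_{i+1})^2+(1-\eta)\sigma y_r^2+(1-\eta)\Big(D-\frac1\eta\Big)\sum_{i>r}y_i^2.$$

*Proof:* Let $\mathbf f=\min(\mathbf y,y_r)$. Along each edge, the differences of $\mathbf f$ and of $\mathbf y-\mathbf f$ have a nonnegative product. Thus $S(\mathbf y)\ge S(\mathbf y-\mathbf f)+S(\mathbf f)$. By Lemma 1, $S(\mathbf y-\mathbf f)\ge\sum_{i<r}(y_i-y_{i+1})^2$.

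Let $U$ consist of the first $r$ nodes of $T$, and let $W=T\setminus U$. For each $v\in W$, choose a neighbor in $T$ that is closer to $U$ within the subgraph induced by $T$, and orient that edge towards $v$. Orient the $B$ edges leaving $T$ outwards. This gives $n+B$ distinct oriented edges.

Each $v\in W$ is the head of exactly one of these edges, so it is the tail of $k_v\le D$ of them. The number with tail in $U$ is

$$n+B-\sum_{v\in W}k_v=\sigma+\sum_{v\in W}(D-k_v).$$

On each oriented edge $u\to v$, use

$$(f_u-f_v)^2\ge(1-\eta)\big(f_u^2-f_v^2/\eta\big).$$

This holds because the difference of the two sides is $(\sqrt\eta f_u-f_v/\sqrt\eta)^2$. Summing over the oriented edges gives

$$\frac{S(\mathbf f)}{1-\eta}\ge\sigma y_r^2+\sum_{v\in W}\Big[(D-k_v)y_r^2+k_vy_v^2-\frac{y_v^2}\eta\Big].$$

Since $y_v\le y_r$ on $W$, each bracket is at least $(D-1/\eta)y_v^2$. ∎

**Proof of (6).** Let $\mathbf x$ be a non-null signal in $\mathrm{PW}_{\mathcal G}(\lambda)$ having a zero, on a graph of maximum degree at most $\Delta$, and put $M=\|\mathbf x\|_0$. As $\kappa_\Delta<\pi$, we may assume $M<\pi/\theta-2$. Then Lemma 2 applies.

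Let $B\ge b$ be the number of edges leaving $T$. If $B\le2$, then (18) gives $M\ge C_2(\lambda)\ge\pi/\theta-2$, because $\alpha_2=\arctan(2\sin\theta)\le2\theta$. Hence $B\ge3$. Since $T$ is connected,

$$B\le\Delta p-2(p-1)=dp+2.$$

Consider any $n$ with $0\le n<p$ and $\sigma=B-dn>0$, and put $K=B+n=Dn+\sigma$. Suppose that $\eta\in(0,1)$ and $\rho$ satisfy

$$(1-\eta)\Big(D-\frac1\eta\Big)\ge\lambda,\qquad\rho\ge\frac1{(1-\eta)\sigma},\qquad K\ge2\rho-1. \tag{19}$$

Insert Lemma 5 into (9), and use $(y_i-c)^2\le y_i^2+c^2$ for $i>r$ and $c\ge0$. The terms $\lambda y_i^2$ with $i>r$ are absorbed by the last term of Lemma 5. We obtain (13) with these values of $r$, $K$ and $\rho$. Since $r+q=M-n$, Lemma 4 gives

$$M\ \ge\ \frac{K-\sigma}{D}+\frac{\pi-\beta(K,\rho)}{\theta}. \tag{20}$$

Now choose $n=\lfloor(B-3)/d\rfloor$. Then $0\le n<p$ and $3\le\sigma\le d+2$. The values $\eta=2/3$ and $\rho=1$ satisfy (19), because $(D-\frac32)/3\ge1/6\ge\lambda$.

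Put $\mu=(K-1)\theta$. The identity $1+K\omega_1=e^{\mathrm i\theta}(1+(K-1)\omega_0)$ gives

$$\beta(K,1)=\theta+\beta(K-1,0)\le\theta+\arctan\mu.$$

As $\sigma-1\le D$, inequality (20) yields

$$M\ \ge\ \frac{g(\mu)}\theta-1-\frac{\sigma-1}D\ \ge\ \frac{g(\mu)}\theta-2\ \ge\ \frac{\kappa_\Delta}\theta-2. \tag{21}$$

**Lower bound in (7).** Fix $\Delta$. Consider a sequence of such signals with $\lambda\to0$, along which $M-\kappa_\Delta/\theta$ is bounded above. Eventually $M<\pi/\theta-2$, so the preceding argument applies.

By (21), $g(\mu)\to\kappa_\Delta$. Hence $K\theta\to\sqrt d$ and $n\theta\to\sqrt d/D\le1/2$. On the other hand, $p\ge C(\lambda)$ gives $p\theta\ge(\pi-\theta)/2$. So eventually $n\le p-2$, and whenever $\sigma=d+2$ we may replace $(n,\sigma)$ by $(n+1,2)$. We now have $2\le\sigma\le D$, and still $K\theta\to\sqrt d$.

Take $\eta=1/D+\sqrt\lambda$ and

$$\rho=\frac1{(1-\eta)\sigma}=\frac{D}{d\sigma}+o(1).$$

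Conditions (19) hold for small $\lambda$. We have

$$\tan\beta(K,\rho)=\frac{K\sin\theta}{1+K\lambda(\frac12-\rho)}=K\theta+\Big(\rho-\frac12\Big)d\,\theta+o(\theta),$$

and therefore

$$\beta(K,\rho)=\arctan(K\theta)+\Big(\rho-\frac12\Big)\frac dD\,\theta+o(\theta).$$

Substituting in (20) gives

$$M\ge\frac{g(K\theta)}{\theta}-\frac\sigma D-\frac1\sigma+\frac d{2D}+o(1).$$

Since $(\sigma-1)(D-\sigma)\ge0$, we have $\sigma/D+1/\sigma\le1+1/D$. Thus

$$M\ge\frac{\kappa_\Delta}\theta-\frac{d+4}{2D}+o(1),\qquad\text{where}\quad\frac{d+4}{2D}=\frac{\Delta+2}{2(\Delta-1)}.$$

**Upper bound in (7).** Take a path $v_1,\dots,v_r$, and make $v_r$ the root of a complete $D$-ary tree of depth $h$. The resulting tree has maximum degree at most $\Delta$. Put

$$H_j=1+D+\dots+D^j,\qquad K=H_h-1.$$

There are $K$ nodes below $v_r$, and $K/D-1$ of them are not leaves. We let $h\to\infty$, and choose $r$ and $\theta$ below, with

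$$\theta\in I_h=[\theta_0,\ \theta_0+\theta_0^{7/4}],\qquad\theta_0=\sqrt d/K.$$

All estimates are uniform on $I_h$. In particular, $\lambda K^2\to d$ and $\lambda H_h\to0$.

Define $A_0=1$ and $A_{j+1}=1+DA_j/(1-\lambda A_j)$. We claim that, for large $h$ and all $j\le h$,

$$H_j\le A_j\le\frac{H_j}{1-\lambda H_j}.$$

Indeed, if this holds for some $j<h$, then

$$H_j\le\frac{A_j}{1-\lambda A_j}\le\frac{H_j}{1-2\lambda H_j}\le\frac{H_j}{1-\lambda H_{j+1}},$$

and the claim for $j+1$ follows from $H_{j+1}=1+DH_j$. Consequently,

$$A_{j+1}-H_{j+1}=D(A_j-H_j)+D\lambda H_j^2\,\big(1+O(\lambda K)\big).$$

The ratio $D^iH_{h-i}/K$ is at most $1$ for $1\le i\le h$, and it tends to $1$ for each fixed $i$. By dominated convergence,

$$A_h-H_h=(1+o(1))\,\lambda\sum_{i=1}^hD^iH_{h-i}^2=(1+o(1))\,\lambda K^2\sum_{i\ge1}D^{-i}=1+o(1).$$

Thus $A_h-1=K+1+o(1)$, and $\tan\beta(A_h-1,0)=K\theta+(1-d/2)\theta+o(\theta)$. It follows that

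$$r(\theta):=\frac{\pi-\beta(A_h-1,0)}{\theta}=\frac{\pi-\arctan(K\theta)}{\theta}+\frac{d-2}{2D}+o(1). \tag{22}$$

The function $r(\theta)$ is continuous. By (22), it decreases by at least $(\pi/2+o(1))\theta_0^{-1/4}$ between the endpoints of $I_h$. For large $h$, we may therefore choose $\theta\in I_h$ such that $r=r(\theta)$ is a positive integer.

Define $\varphi(v_i)=\cos((i-\frac12)\theta)$ on the path, and put $u_h=\varphi(v_r)$. On the nodes at height $j<h$ above the leaves, let $\varphi$ take the value $u_j=u_{j+1}/(1-\lambda A_j)$. By induction, the sum of $\varphi$ over a complete subtree of height $j$ is $A_ju_j$. The relation $u_j-u_{j+1}=\lambda A_ju_j$ says that $\mathbf L\varphi-\lambda\varphi$ sums to zero over each such subtree with $j<h$. Hence $\mathbf L\varphi=\lambda\varphi$ at every node below $v_r$. The same equation holds at $v_1,\dots,v_{r-1}$.

It holds at $v_r$ as well if $\varphi$ has zero sum, that is, if

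$$\sum_{i\le r}\varphi(v_i)+(A_h-1)\varphi(v_r)=0.$$

This is (12) with $\tau=\theta$, $\rho=0$ and mass $A_h-1$. It is satisfied because $r\theta+\beta(A_h-1,0)=\pi$. So $\varphi$ is an eigenvector with eigenvalue $\lambda$.

The signal $\varphi-u_0\mathbf 1$ is non-null, lies in $\mathrm{PW}_{\mathcal G}(\lambda)$, and vanishes on the $D^h$ leaves below $v_r$. By (22), its support size is at most

$$r+\frac KD-1=\frac{g(K\theta)}\theta-\frac{d+4}{2D}+o(1).$$

Finally, $K\theta-\sqrt d=O(\theta^{3/4})$ and $g'(\sqrt d)=0$, so $g(K\theta)=\kappa_\Delta+O(\theta^{3/2})$. This proves (7) and completes the proof of Theorem 2. ∎
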